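\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\K}{\mathscr{K}}

\begin{document}
\title{The Selection Bias of Arbitrage Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{G12, C14.}
\keywords{Static arbitrage, Sample selection, Implied risk neutral measure, Convex chains.}

\begin{abstract}
We study the filter that removes static arbitrage from $n$ option quotes by deleting as few of them as possible. Quotes are i.i.d.\ and continuously distributed around a smooth, strictly arbitrage free CALL function. When both strikes and maturities vary, the number of survivors is asymptotically proportional to $n^{3/5}$, and the surfaces fitting them approach the maximizers of an explicit functional. If the error density has a unique smooth mode at zero and deviations up to $\delta_n\to0$ are tolerated, the filter is consistent if and only if $\delta_nn^{2/5}\to\infty$. For one maturity the condition is $\delta_nn^{2/3}\to\infty$. With one maturity, uniform strikes, small uniform errors and no tolerance the damage is irreversible: distinct risk neutral densities produce the same filtered sample with probability tending to one.
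\end{abstract}

\maketitle

\section{Introduction}

Studies that extract a risk neutral measure from option prices, in the tradition of Breeden and Litzenberger \cite{BL}, usually begin by discarding quotes which allow a static arbitrage. The remaining quotes are then treated as a sample. Yet whether a quote survives depends on its own error and on the errors of all the others. The filter is therefore part of the estimator.

This point was raised by Cassese \cite{C}, who estimates the CALL function by superhedging and observes that the resulting choice of strikes is an instance of sample selection in the sense of Heckman \cite{H}. His convergence theorem rests on assumptions about the selected strikes and their errors. It leaves open a more basic question: starting from a model of the raw quotes, which market do the filtered quotes describe?

We answer this question for the filter that interferes least with the data, the one that keeps a largest arbitrage free subset. We allow it a tolerance $\delta_n$, so that a subset is accepted if some arbitrage free CALL function passes within $\delta_n$ of each of its quotes. The case $\delta_n=0$ corresponds to filtering mid prices, and a positive $\delta_n$ may be read as half a bid/ask spread. The $n$ quotes are i.i.d.\ and have a density, and the true prices are smooth and strictly arbitrage free.

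Our first result is a law of large numbers. For a surface of strikes $k$ and maturities $t$, and with no tolerance, the number of survivors is asymptotic to a universal constant times
\begin{equation}\label{intro}
n^{3/5}\max_G\iint\big(G_{kk}\,G_t^2\,p(k,t,G)^3\big)^{1/5}dk\,dt .
\end{equation}
Here $p$ is the density of the quotes and $G$ ranges over the arbitrage free surfaces. Every such surface passing through the survivors is close to a maximizer of \eqref{intro}. The factor $p$ attracts the limit towards the data. The other two factors reward expensive butterfly and calendar spreads, which leave more room for noise before an arbitrage appears.

Our second result says exactly when the filter is consistent. Suppose that the error density has a unique smooth mode at zero, as in the Gaussian case, and that $\delta_n\to0$. Then consistency holds if and only if $\delta_nn^{2/5}\to\infty$ for a surface, and if and only if $\delta_nn^{2/3}\to\infty$ for one maturity. In particular the filter applied to mid prices is inconsistent in every model of this class, however small the variance of the errors.

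One might hope to repair the bias afterwards by a correction of Heckman's type. Our third result shows that this can be impossible. Take one maturity, uniform strikes, no tolerance and uniform errors of small, known radius. Then every model has infinitely many alternatives, with different risk neutral densities, which can be coupled with it so that the filtered samples are identical with probability tending to one.

Some earlier work is closely related. Hentschel \cite{He} studied the bias in implied volatility caused by omitting prices that violate bounds on a single option. Cohen, Reisinger and Wang \cite{CRW} repair a surface by an $\ell^1$ perturbation, used as a tractable substitute for changing the fewest prices. With a fixed positive tolerance, our filter is a shape restricted version of the mode regression of Lee \cite{L}.

On the probabilistic side, the survivors for one maturity and no tolerance form a longest convex chain. Ambrus and B\'ar\'any \cite{AB} found the growth rate $n^{1/3}$ and the limit shape of such chains for uniform points. Bates and Sen \cite{BS} recently obtained a variational formula and limit shapes for non uniform points, in analogy with the theorem of Deuschel and Zeitouni \cite{DZ} on increasing subsequences. Apart from boundary conditions, that case of Theorem \ref{th limit} is theirs. To our knowledge the results on surfaces, on the tolerance threshold and on irreversibility are new. Surfaces need a different argument, since their quotes cannot be arranged in a chain and cut into consecutive pieces. We use a local problem built on the symmetries of a parabola, as Calder and Smart \cite{CS} do for convex hull peeling, together with a gluing construction and entropy bounds.

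The results are asymptotic and concern quotes so dense that most of them are deleted. They do not measure the bias in a sample such as that of \cite{C}, where about $30\%$ of the prices are inefficient. Nor do they identify the limit of filters that keep far fewer quotes than they could.

Section \ref{sec option} describes the market and the filter. Section \ref{sec filter} contains the limit theorem and the consistency threshold. Section \ref{sec app} treats the Black and Scholes model and uniform errors. Proofs are collected in the Appendix.

\section{Option Prices and Arbitrage Filters}\label{sec option}

Prices are undiscounted and the forward price of the underlying is $1$. Strikes lie in $I=[k_0,k_1]$, with $0<k_0<k_1$. We treat two cases together. For a \textit{surface}, $x=(k,t)$ ranges over $D=I\times[t_0,t_1]$, with $0<t_0<t_1$, and we put $\gamma=3/2$. For \textit{one maturity}, $x=k$ ranges over $D=I$, we put $\gamma=1/2$, and every term or condition involving $t$ is dropped. In both cases
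\[
h_n=n^{-1/(1+\gamma)},\qquad\text{so that}\qquad nh_n=h_n^{-\gamma}.
\]
Thus $h_n=n^{-2/5}$ for a surface and $h_n=n^{-2/3}$ for one maturity.

Call a function \textit{shaped} if it is convex and continuous in $k$ and non decreasing in $t$. Let $\A$ be the set of shaped functions on $D$ such that, for each $t$,
\begin{equation}\label{bounds}
\begin{gathered}
G(k_0,t)\ge1-k_0,\qquad G(k_0,t)-k_0G_k(k_0,t)\le1,\\
G(k_1,t)\ge0,\qquad G_k(k_1,t)\le0,
\end{gathered}
\end{equation}
with one sided derivatives. Equivalently, $G(\cdot,t)$ stays convex and non negative, with slope in $[-1,0]$, when it is extended linearly through the point $(0,1)$ on the left and as a constant on the right. These are the usual restrictions excluding static arbitrage \cite{CM,DH}, written as weak inequalities. As in \cite{C}, the price need not vanish at infinite strike.

The set $\A$ is convex and closed under pairwise maxima. By the theorems of Arzel\`a--Ascoli and Helly it is compact for the $L^1(D)$ distance $\|\cdot\|$. For $G\in\A$ the distributions $\partial_k^2G$ and $\partial_tG$ are non negative measures. We write $G_{kk}$ and $G_t$ for the densities of their absolutely continuous parts. Call $F\in\A$ \textit{regular} if it is of class $\mathscr C^2$ on $D$, $F_{kk}>0$, $F_t>0$ and the inequalities \eqref{bounds} are strict.

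We observe $q_i=F(x_i)+\varepsilon_i$ for $i=1,\ldots,n$.

\begin{assumption}\label{ass model}
$F$ is regular. The pairs $(x_i,q_i)$ are i.i.d.\ with a bounded density $p$ on $D\times\R$, and $p(x,F(x))>0$ on $D$. For some $\sigma\in(0,\infty]$, $p$ is continuous on the band $\{|y-F(x)|\le\sigma\}$ and vanishes outside it.
\end{assumption}

Fix a deterministic tolerance $\delta_n\ge0$. We say that $G$ \textit{fits} quote $i$ if $|q_i-G(x_i)|\le\delta_n$. Let $N_n(G)$ be the number of quotes that $G$ fits, and put
\[
N_n^*=\max_{G\in\A}N_n(G).
\]
A maximizer is a \textit{calibration}, and the set of quotes that it fits is a \textit{filtered sample}. For one maturity and $\delta_n=0$, the superhedging price of \cite{C} computed from a filtered sample is one of the calibrations. The filter is \textit{consistent} if the supremum of $\|G-F\|$ over all calibrations tends to $0$ in probability.

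We write w.h.p.\ for ``with probability tending to one'', meaning that the exceptional set has vanishing outer probability. Lebesgue measure is denoted by $|\cdot|$, and a box is a product of bounded intervals.

\section{The Filtered CALL Function}\label{sec filter}

\subsection{The Local Problem}

Near a typical point, an element of $\A$ differs little from an affine function of $k$ plus
\[
P_{a,b}(k,t)=ak^2/2+bt .
\]
Write $P=P_{1,1}$ and take a Poisson process of unit intensity in the space of pairs $(x,y)$. For an open box $B$ and $s\ge0$, consider the shaped functions on the whole $x$ space which equal $P$ outside $B$. Let $X(B,s)$ be the largest number of points over $B$ lying within vertical distance $s$ of one such function. Define
\[
\psi(s)=\sup_B\frac{E\,X(B,s)}{|B|}.
\]
There is one function $\psi$ for surfaces and one for a single maturity. Neither depends on the model.

\begin{lemma}\label{lemma psi}
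\begin{enumerate}[(i)]
\item $X(B,s)/|B|\to\psi(s)$ in probability as all sides of $B$ tend to infinity.
\item $\psi(0)>0$ and $2s\le\psi(s)\le2s+C\sqrt{1+s}$ for a constant $C$. Moreover $\psi(s)$ is non decreasing and $\psi(s)/s$ is non increasing.
\item $\psi$ is continuous on $[0,\infty)$.
\end{enumerate}
\end{lemma}

The term $2s$ counts the points fitted by a function chosen in advance. The excess $\psi(s)-2s$ is the gain from selection. For one maturity, $2\psi(0)$ is the constant of Ambrus and B\'ar\'any. We do not determine $\psi(0)$ in either case.

\subsection{The Limit Theorem}

For $a,b,w\ge0$ put $u=(ab^2w^3)^{1/5}$ for a surface and $u=(aw)^{1/3}$ for one maturity. For $\theta\in[0,\infty)$ define
\begin{equation}\label{J}
\begin{gathered}
\Lambda_\theta(a,b,w)=u\,\psi(\theta w/u),\\
J_\theta(G)=\int_D\Lambda_\theta\big(G_{kk},G_t,p(x,G(x))\big)\,dx,
\end{gathered}
\end{equation}
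with $\Lambda_\theta=2\theta w$ if $u=0$. By Lemma \ref{lemma psi}, $\Lambda_\theta$ is continuous and non decreasing in each argument, and
\begin{equation}\label{thin}
\Lambda_\theta(a,b,\lambda w)\ge\lambda\Lambda_\theta(a,b,w)\qquad\text{for }0\le\lambda\le1 .
\end{equation}
The integrand in \eqref{J} is at most $C(1+G_{kk}+G_t)$, so $J_\theta$ is finite.

\begin{theorem}\label{th limit}
Let Assumption \ref{ass model} hold and let $\delta_n/h_n\to\theta\in[0,\infty)$. Then $J_\theta$ is upper semicontinuous on $\A$, so its set of maximizers $\M_\theta$ is non empty and compact. Moreover:
\begin{enumerate}[(i)]
\item $N_n^*/(nh_n)\to\max_\A J_\theta>0$ in probability;
\item for each $\epsilon>0$ there is $c>0$ such that, w.h.p., every $G\in\A$ with $N_n(G)\ge(1-c)N_n^*$ lies within distance $\epsilon$ of $\M_\theta$.
\end{enumerate}
\end{theorem}

For $\theta=0$ the unknown constant is a mere factor and does not affect $\M_0$. For a surface we obtain \eqref{intro}. Where the state price density $G_{kk}$ is positive, let $v^2=2G_t/(k^2G_{kk})$ be the local variance of Dupire \cite{D}. The integrand of $J_0$ is then proportional to $(kv)^{4/5}(G_{kk}\,p)^{3/5}$. Other things being equal, the filter prefers higher local volatility.

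\subsection{Consistency of the Filter}

The next condition makes the true price the most likely value of a quote.

\begin{assumption}\label{ass mode}
$p$ is continuous on $D\times\R$, $p(x,y)<p(x,F(x))$ whenever $y\ne F(x)$, and
\[
\sup_{x\in D}\big|p(x,F(x)+y)-p(x,F(x))\big|=o(|y|)\qquad\text{as }y\to0 .
\]
\end{assumption}

It holds if $x_i$ has a positive continuous density and the errors are conditionally Gaussian, with mean zero and a positive continuous variance. It excludes error densities with a cusp at the mode.

\begin{theorem}\label{th threshold}
Let Assumptions \ref{ass model} and \ref{ass mode} hold and let $\delta_n\to0$. The filter is consistent if and only if $\delta_n/h_n\to\infty$.

If $\delta_n/h_n\to\theta<\infty$, no $G\in\M_\theta$ satisfies both $G_{kk}=F_{kk}$ and $G_t=F_t$ a.e. In that case there is also $c>0$ such that, w.h.p., every $G\in\A$ with $\|G-F\|\le c$ fits fewer than $(1-c)N_n^*$ quotes.
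\end{theorem}

Thus the bias is more than a shift in the level of prices. With one maturity the limiting risk neutral density is wrong. For a surface, the density or the local volatility is wrong. The last assertion applies to every way of choosing an arbitrage free subset: at such a tolerance, a consistent method must give up a fixed fraction of the quotes it could have kept.

\section{Applications}\label{sec app}

\subsection{The Black and Scholes Model}

In the standard model the bias is not confined to extreme strikes or maturities.

\begin{corollary}\label{cor BS}
Let $F$ be the Black and Scholes price, let $x_i$ be uniform on $D$, and let the errors be i.i.d.\ centered Gaussian, with positive variance and independent of $x_i$. Then no $G\in\M_0$ coincides with $F$ on a non empty open subset of $D$.
\end{corollary}

\subsection{Uniform Errors}

The simulations of A\"it-Sahalia and Duarte \cite{AD} and of \cite{C} use uniform errors, with a radius depending on the strike. For a constant radius we can show that the limit is unique and that the filter destroys information.

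\begin{theorem}\label{th loss}
Consider one maturity and $\delta_n=0$. Let the strikes be uniform on $I$ and let the errors be uniform on $[-\sigma,\sigma]$ and independent of the strikes. Suppose that $F-\sigma$ and $F+\sigma$ are regular.
\begin{enumerate}[(i)]
\item $\M_0$ has a single element $G^*$. It satisfies $|G^*-F|\le\sigma$, its derivative is absolutely continuous, and $G^*_{kk}\ne F_{kk}$ on a set of positive measure. The open set
\[
O=\{k\in(k_0,k_1):|G^*(k)-F(k)|<\sigma\}
\]
is non empty. On each of its components $G^*_{kk}=(\alpha+\beta k)^{-3/2}$ a.e., for some constants $\alpha,\beta$.
\item Let $\varphi\ne0$ be of class $\mathscr C^2$ with compact support in $O$, and let $\eta\ne0$ be small enough. The samples generated by $F$ and by $F+\eta\varphi$ can be coupled so that, w.h.p., they have the same collection of filtered samples.
\end{enumerate}
\end{theorem}

The hypothesis on $F\pm\sigma$ holds for every regular $F$ when $\sigma$ is small. By (ii), no estimator computed from the filtered samples alone is consistent for the CALL function, or for the risk neutral measure, in both models. This is so even if $\sigma$ and $n$ are known. A local average of the raw quotes, by contrast, estimates the CALL function consistently in both.

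\appendix
\section*{Mathematical Appendix}

A \textit{cell of size $r$} is a closed box with side $r$ in $k$ and $r^2$ in $t$. Its measure is $r^{2\gamma}$. For a cell $Q$, we write $3Q$ for the open concentric box with sides three times as long. \textit{Rescaling} means dividing $k$, $t$ and $y$ by $r$, $r^2$ and $r^2$. It preserves shaped functions and the values of $G_{kk}$ and $G_t$. We write $\mu_G=\partial_k^2G+\partial_tG$.

Elements of $\A$ are extended to all $k\in\R$ as described after \eqref{bounds}, and are held constant in $t$ outside $[t_0,t_1]$. On any bounded set, $\mu_G$ is then bounded uniformly over $\A$. The letter $C$ denotes a constant whose value may change. For a Poisson or binomial variable $N$ with mean at most $\lambda$ we use Bernstein's inequality
\begin{equation}\label{bern}
\Pr\big(N>\lambda+\sqrt{2\lambda z}+z\big)\le e^{-z}.
\end{equation}

\section*{Results on shaped functions}

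Let $\K(v)$ be the class of shaped functions on a unit cell which are bounded by $v$ in absolute value and $v$-Lipschitz in $k$. A \textit{bracket} is a set of the form $\{(x,y):g_1(x)\le y\le g_2(x)\}$.

\begin{lemma}\label{lemma bracket}
For $0<\epsilon\le v$ there are at most $\exp(C(v/\epsilon)^\gamma)$ brackets of volume at most $\epsilon$ such that the graph of each member of $\K(v)$ lies in one of them.
\end{lemma}

\begin{proof}
We may take $v=1$. By Bronshtein's theorem \cite{Br}, the convex $1$-Lipschitz functions on $[0,1]$ bounded by $1$ have a uniform $(\epsilon/8)$-net with at most $\exp(C\epsilon^{-1/2})$ elements. This settles the case of one maturity. For a surface take $m=\lceil4/\epsilon\rceil$ and choose a net element $g_j$ near $G(\cdot,j/m)$, for $0\le j\le m$. Use the bounds $g_j-\epsilon/8$ and $g_{j+1}+\epsilon/8$ between the times $j/m$ and $(j+1)/m$. The sum of the volumes telescopes and is at most $2/m+\epsilon/2\le\epsilon$. There are at most $\exp(C\epsilon^{-3/2})$ choices.
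\end{proof}

\begin{lemma}\label{lemma osc}
Let $Q$ be a unit cell, $G$ be shaped on $3Q$, and $v\ge1+\mu_G(3Q)$. Let $A$ be the affine function of $k$ equal to $\lfloor G\rfloor$ at the two corners of $Q$ with smallest $t$. Then $G-A\in\K(Cv)$ on $Q$.
\end{lemma}

\begin{proof}
Take $Q=[0,1]^2$. Let $g_-$ and $g_+$ be the averages of $G$ over $t\in(-1,0)$ and $t\in(1,2)$; for one maturity take $g_\pm=G$. Let $A_0$ be a tangent to $g_-$ at $1/2$. On $(-1,2)$ we have $0\le g_--A_0\le Cv$, and $\int_{-1}^2(g_+-g_-)\le v$. So $g_+-A_0$ is convex and non negative, with integral at most $Cv$. It is therefore at most $Cv$ on $[-1/2,3/2]$. For $t\in[0,1]$ we get $0\le G-A_0\le Cv$ on that interval, and convexity bounds the slope on $[0,1]$. Finally, $|A-A_0|\le Cv$ at $k=0$ and $k=1$.
\end{proof}

Given $\epsilon\in(0,1)$, let $Q'$ be the concentric dilate of $Q$ with measure $(1-\epsilon)|Q|$.

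\begin{lemma}\label{lemma glue}
Given $c>0$ and $\epsilon\in(0,1)$, there is $\eta>0$ with the following property. Let $G$ be shaped, let $Q$ be a cell of size $r$ in the interior of its domain, and suppose that $G-cP$ is shaped on $Q$. Let $H$ be shaped on $Q$ with $|H-G|\le\eta r^2$ there. Then some shaped function within $2\eta r^2$ of $G$ equals $H$ on $Q'$ and equals $G$ outside a compact subset of the interior of $Q$.
\end{lemma}

\begin{proof}
Rescale to $r=1$ and take a box $Q''$ strictly between $Q'$ and $Q$. Choose a smooth $\varphi$, compactly supported in the interior of $Q$, with $|\varphi|\le2$, $\varphi=-2$ on $Q'$ and $\varphi=2$ near $\partial Q''$. Choose $\eta$ so that $\eta|\varphi_{kk}|$ and $\eta|\varphi_t|$ are at most $c$. Then $\Phi=G+\eta\varphi$ is shaped. Use $\max(H,\Phi)$ on $Q''$ and $\Phi$ elsewhere. Since $\Phi>H$ near $\partial Q''$, this function is locally shaped, hence shaped. Since $\Phi<H$ on $Q'$, it equals $H$ there.
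\end{proof}

For each $r$ fix a grid of cells of size $r$, and let $Q_r(x)$ be a cell of the grid containing $x$. The next lemma is a weak form of the parabolic Alexandrov theorem of Krylov \cite{K}.

\begin{lemma}\label{lemma diff}
Let $G\in\A$. For a.e.\ $x\in D$ the following holds, with $a=G_{kk}(x)$ and $b=G_t(x)$. For each $\eta>0$ and all small $r$, there are an affine function $A(k)$ and $\rho>0$ such that
\[
|H-A-P_{a,b}|\le\eta r^2\ \text{ on }Q_r(x)\qquad\text{whenever }H\in\A\text{ and }\|H-G\|\le\rho .
\]
\end{lemma}

\begin{proof}
Write $Q=Q_r(x)$ and $W=G-P_{a,b}$. Lebesgue measure is doubling for the metric $\max(|k|,|t|^{1/2})$. By differentiation of measures, for a.e.\ $x$ the total variations of $\partial_k^2W$ and $\partial_tW$ on $3Q$ are $o(|Q|)$. After rescaling they tend to $0$. Hence $W$ is close in $L^1(3Q)$ to its average over $t$, and this average is close to an affine function $A$. If $\rho$ is small enough, depending on $r$, the rescaled $H-A-P_{a,b}$ also tends to $0$ in $L^1(3Q)$.

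It remains to see that shaped functions converging to $P_{a,b}$ in $L^1(3Q)$ converge uniformly on $Q$. Such a function lies between its averages over $[t-s,t]$ and $[t,t+s]$. For fixed $s$ these are convex in $k$ and converge in $L^1(dk)$ to $P_{a,b}\mp bs/2$, uniformly in $t$. For convex functions, $L^1$ convergence implies uniform convergence on interior compact intervals. Now let $s\to0$.
\end{proof}

\section*{Results from section \ref{sec filter}}

Adding a function of $x$ to the ordinates preserves a homogeneous Poisson process and all vertical distances. We call this operation a \textit{shear}.

\begin{proof}[\textbf{Proof of Lemma \ref{lemma psi}}]
Call a shaped function equal to $P$ outside $B$ a \textit{competitor} for $B$. A translate of $P$ differs from $P$ by an affine function of $k$. Thus the law of $X(B,s)$ is invariant under translations of $B$.

\textit{Parts (i) and (ii).} Let $B_R=(0,R)\times(0,R^2)$, with $R$ a positive integer, and $V=|B_R|$. On $B_R$ a competitor has slope in $[0,R]$ and values in $[0,2R^2]$. After rescaling it belongs to $\K(2)$. Apply Lemma \ref{lemma bracket} with $\epsilon=R^{-2}$ and undo the rescaling. This gives $e^{CV}$ brackets of volume at most $V$, or $(1+2s)V$ after widening by $s$. A union bound and \eqref{bern} yield
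\begin{equation}\label{apriori}
E\,X(B_R,s)\le V\big(2s+C\sqrt{1+s}\big).
\end{equation}

If the $H_j$ are competitors for disjoint boxes contained in $B$, then $P+\sum_j(H_j-P)$ is a competitor for $B$. Indeed, along a line in the $k$ direction its slope can only jump upwards at the end of a box, and along a line in the $t$ direction it is monotone on consecutive closed intervals. Tile a large box $B$ with translates of a fixed box $B_0$. By the law of large numbers, $X(B,s)/|B|$ is asymptotically at least $E\,X(B_0,s)/|B_0|$, in probability and in mean. So \eqref{apriori} gives the upper bound on $\psi$. Since $E\,X(B,s)\le\psi(s)|B|$, part (i) follows. Note that the competitor obtained by tiling stays within a distance of $P$ which depends only on $B_0$.

The competitor $P$ gives $\psi(s)\ge2s$. With positive probability a small smooth perturbation of $P$ passes through a point of the process, so $\psi(0)>0$. Clearly $\psi$ is non decreasing. For intensity $\lambda$, rescaling shows that the limit in (i) becomes
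\begin{equation}\label{intensity}
\lambda h\,\psi(s/h),\qquad h=\lambda^{-1/(1+\gamma)}.
\end{equation}
If $\lambda<1$, thinning an optimal set of points shows that this is at least $\lambda\psi(s)$. Hence $\psi(s)/s$ is non increasing.

\textit{Part (iii).} The two monotonicity properties give continuity on $(0,\infty)$. For continuity at $0$ we show that most fitted points are isolated, so that an approximate fit can be made exact. Let $s\le1$ and $K\ge2$.

Let $H$ be a competitor for $B_R$. For each of the $V$ unit cells $Q$ of $B_R$, put $v_Q=1+\lceil\mu_H(3Q)\rceil$ and let $A_Q$ be the affine function of Lemma \ref{lemma osc}. Since $H=P$ outside $B_R$, we have $\sum_Qv_Q\le CV$. So there are at most $e^{CV}$ possible families $(v_Q)$.

There are at most $8^V$ families $(A_Q)$. Indeed, in the row $t=j$ the integer parts of the increments $H(i+1,j)-H(i,j)$ form a non decreasing sequence of length $R$ in $[0,R]$, which leaves at most $4^R$ choices. Given these, there are at most $2^R$ choices for the numbers $\lfloor H(i,j)\rfloor$.

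Over a cell with $v_Q\le K$, the $s$-neighborhood of the graph of $H$ lies in the slab $|y-A_Q|\le CK$. Let $S_1$ be the union of these slabs. Over a cell with $v_Q>K$, Lemmas \ref{lemma bracket} and \ref{lemma osc} put the graph in one of $e^{Cv_Q}$ brackets of volume at most $Cv_Q^{1-1/\gamma}$. Let $S_2$ be the union of these brackets, widened by $1$. Then
\[
|S_2|\le C\sum_{v_Q>K}\big(v_Q^{1-1/\gamma}+1\big)\le CVK^{-2/3}.
\]
As $H$ varies there are at most $e^{C_0V}$ pairs $(S_1,S_2)$, and $C_0$ does not depend on $K$.

Divide the unit cells into subcells of size $\rho$, with $1/\rho$ an integer. The \textit{core} of a subcell is its concentric dilate with a fraction $1-K^{-2}$ of its measure. Fix a pair $(S_1,S_2)$. Let $Y_1$ count the points that lie in $S_2$, or lie in $S_1$ but not over a core. Let $Y_2$ count the points of $S_1$ that share their subcell with another point of $S_1$.

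Fix $\epsilon>0$ and put $z=(C_0+2)/\epsilon$. The variable $Y_1$ is Poisson with mean at most $CVK^{-2/3}$, so $Ee^{zY_1}\le e^V$ if $K$ is large. The numbers of points of $S_1$ over the subcells are independent Poisson variables with mean at most $\lambda=CK\rho^{2\gamma}$. If $\rho$ is small, given $K$, then
\[
Ee^{zY_2}\le\big(1+\lambda^2e^{2z}\big)^{V\rho^{-2\gamma}}\le e^V .
\]
Markov's inequality and a union bound show that $Y_1+Y_2\le2\epsilon V$ for all pairs, with probability at least $1-2e^{-V}$.

On this event, all but $2\epsilon V$ of the points within distance $s$ of any competitor $H$ lie over the cores of distinct subcells. For each of these points add to $H$ a smooth bump, supported inside the subcell and equal on its core to the residual of the point. The resulting function $\tilde H$ passes exactly through them. The derivatives $\partial_k^2$ and $\partial_t$ of the bumps are bounded by $C(K,\rho)s$, which is less than $\epsilon$ for small $s$. Then $\tilde H+\epsilon P$ is shaped and equals $(1+\epsilon)P$ outside $B_R$. Shear the process by $\epsilon P$ and divide the ordinates by $1+\epsilon$, which gives intensity $1+\epsilon$. Letting $R\to\infty$ and using \eqref{intensity}, we get $\psi(s)\le2\epsilon+(1+\epsilon)\psi(0)$ for all small $s$.
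\end{proof}

In the next two lemmas $\delta_n/h_n\to\theta<\infty$.

\begin{lemma}\label{lemma local}
Let $a,b,w>0$, let $B$ be a box, and take a Poisson process of intensity $nw$. Consider the shaped functions $H$ equal to $P_{a,b}$ outside the interior of $B$.
\begin{enumerate}[(i)]
\item The largest number of points over $B$ fitted by such an $H$, divided by $nh_n$, tends to $|B|\Lambda_\theta(a,b,w)$ in probability. Any smaller value is reached w.h.p.\ by some $H$ with $\sup|H-P_{a,b}|=O(h_n)$.
\item The function $a\mapsto\Lambda_\theta(a,b,w)$ is concave.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\kappa=h_nu/w$ and apply the map
\[
(k,t,y)\mapsto\big(k\sqrt{a/\kappa},\ tb/\kappa,\ y/\kappa\big).
\]
It sends $P_{a,b}$ to $P$, the intensity to $1$ and $B$ to a box of measure $nh_nu|B|$. The tolerance becomes $\delta_n/\kappa$, which tends to $\theta w/u$. Apply Lemma \ref{lemma psi}, using monotonicity in the tolerance and continuity of $\psi$. The second assertion follows from the tiling in its proof.

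(ii) Let $a=(a_1+a_2)/2$ with $a_1,a_2>0$, and let $Q$ be a unit cell. Choose $g$ with $g''$ alternating between $a_1$ and $a_2$ on short intervals of equal length, so that $g(k)+bt$ is as close as we wish to $P_{a,b}$ on $Q$. Apply the second assertion of (i), after a shear, to each of the corresponding strips of $Q'$. Paste the resulting functions as in the proof of Lemma \ref{lemma psi}. We obtain a shaped function on $Q$, close to $P_{a,b}$, which w.h.p.\ fits at least
\[
nh_n\Big(\frac{1-\epsilon}{2}\big[\Lambda_\theta(a_1,b,w)+\Lambda_\theta(a_2,b,w)\big]-\epsilon\Big)
\]
points over $Q'$. Glue it into $P_{a,b}$ by Lemma \ref{lemma glue}. By (i), this number is w.h.p.\ at most $nh_n(\Lambda_\theta(a,b,w)+\epsilon)$. Letting $\epsilon\to0$ gives midpoint concavity, and $\Lambda_\theta$ is continuous.
\end{proof}

\begin{lemma}\label{lemma small}
Let Assumption \ref{ass model} hold and let $S\subset D$ be a finite union of boxes with $|S|>0$. W.h.p.\ no $G\in\A$ fits more than $Cnh_n|S|^{1/(1+\gamma)}$ quotes over $S$. The constant does not depend on $S$.
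\end{lemma}

\begin{proof}
Fix $r$ so small that the grid cells meeting $S$ have total measure at most $2|S|$. For such a cell put $v_Q=1+\lceil\mu_G(3Q)/|Q|\rceil$. Then $\sum_Q|Q|v_Q\le C$ uniformly in $G$. By Lemma \ref{lemma osc}, the rescaled $G$ belongs on $Q$ to $A_Q+\K(Cv_Q)$. As $r$ is fixed, only finitely many triples $(Q,v_Q,A_Q)$ occur.

For each triple use brackets of rescaled volume $h_nr^{-2}v_Q^{\gamma/(1+\gamma)}$, widened by the tolerance. The logarithm of their number and the expected number of quotes in each are both at most $Cnh_n|Q|v_Q^{\gamma/(1+\gamma)}$. By \eqref{bern}, w.h.p.\ all the counts obey a bound of the same form. H\"older's inequality gives
\[
\sum_Q|Q|v_Q^{\gamma/(1+\gamma)}\le\Big(\sum_Q|Q|v_Q\Big)^{\gamma/(1+\gamma)}\big(2|S|\big)^{1/(1+\gamma)}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th limit}}]
For each $\epsilon>0$ the sample lies w.h.p.\ between two Poisson processes of intensities $(1\pm\epsilon)np$. Hence, on a set where $\sup p<w'$, it can be coupled so as to be contained w.h.p.\ in a Poisson process of intensity $nw'$. On a set where $\inf p>w'$, it can be coupled so as to contain one. We prove two local bounds.

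\textit{Step 1. For $G\in\A$ and $\zeta>0$ there is $\rho>0$ such that, w.h.p.,}
\begin{equation}\label{upper}
\sup\{N_n(H):H\in\A,\ \|H-G\|\le\rho\}\le nh_n\big(J_\theta(G)+\zeta\big).
\end{equation}

Fix $\epsilon\in(0,1)$ and write $\Lambda(x)$ for the integrand of $J_\theta(G)$. Take an interior point $x$ at which Lemma \ref{lemma diff} holds and the averages of $\Lambda$ over $Q_r(x)$ converge to $\Lambda(x)$. Almost every point qualifies. Let $a,b$ be as in that lemma and $w=p(x,G(x))$. Choose $a'>a$, $b'>b$ and $w'>w$ with $\Lambda_\theta(a',b',w')\le\Lambda(x)+\epsilon$. Let $\eta$ be given by Lemma \ref{lemma glue} for $c=\min(a',b')$.

For all small $r$, the cell $Q=Q_r(x)$ has the following properties:
\begin{enumerate}[(a)]
\item it lies in the interior of $D$, and the average of $\Lambda$ over it is within $\epsilon$ of $\Lambda(x)$;
\item the conclusion of Lemma \ref{lemma diff} holds on it;
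\item $p\le(w+w')/2$ on the tube $\{|y-A-P_{a,b}|\le2\eta r^2\}$ over $Q$.
\end{enumerate}
For (c), note that $p$ is upper semicontinuous. The tube shrinks to $(x,G(x))$ because it contains the graph of $G$ over $Q$, and $G$ is Lipschitz in $k$.

Call a cell good if it has these properties for one of its points. Fix $r$ so small that the good cells cover $D$ up to measure $\epsilon$. Let $\rho$ be the smallest of the finitely many radii given by (b).

Suppose that $\|H-G\|\le\rho$ and $Q$ is good. For large $n$, the quotes over $Q$ fitted by $H$ lie in the tube. We may therefore replace the sample by a Poisson process of intensity $nw'$. Shear by $P_{a',b'}-P_{a,b}-A$. This turns $H$ into a shaped function within $\eta r^2$ of $P_{a',b'}$ on $Q$. Glue it into $P_{a',b'}$ by Lemma \ref{lemma glue}. Lemma \ref{lemma local} then shows that, w.h.p.\ and simultaneously for all such $H$, the number of quotes fitted over $Q'$ is at most
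\[
nh_n|Q|\big(\Lambda(x)+2\epsilon\big)\le nh_n\int_Q(\Lambda+3\epsilon).
\]
The complement in $D$ of the boxes $Q'$ has measure at most $C\epsilon$. By Lemma \ref{lemma small} it contributes at most $Cnh_n\epsilon^{1/(1+\gamma)}$. This proves \eqref{upper}.

\textit{Step 2. For $G\in\A$ and all $\rho,\zeta>0$, w.h.p.,}
\begin{equation}\label{lower}
\sup\{N_n(H):H\in\A,\ \|H-G\|\le\rho\}\ge nh_n\big(J_\theta(G)-\zeta\big).
\end{equation}

Let $p_-=p\,\mathbf 1_{\{|y-F(x)|<\sigma\}}$, which is lower semicontinuous, and define $J^-_\theta$ by using $p_-$ in \eqref{J}. Put $G_\lambda=(1-\lambda)G+\lambda F$. Wherever $|G-F|\le\sigma$ we have $p_-(x,G_\lambda(x))\to p(x,G(x))$ as $\lambda\downarrow0$. Elsewhere the integrand of $J_\theta(G)$ vanishes. Fatou's lemma gives $\liminf_\lambda J_\theta^-(G_\lambda)\ge J_\theta(G)$. Since $F$ is regular, it suffices to prove \eqref{lower} with $J_\theta^-$ in place of $J_\theta$, assuming that $G-cP$ is shaped on $D$ for some $c>0$.

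Fix $\epsilon$, let $\eta$ be given by Lemma \ref{lemma glue}, and let $\Lambda(x)$ now be the integrand of $J_\theta^-(G)$. At a typical point with $w=p_-(x,G(x))>0$, choose $0<w'<w$ with $\Lambda_\theta(a,b,w')\ge\Lambda(x)-\epsilon$. Define good cells as before, with $\eta/2$ in (b) and with $p\ge(w+w')/2$ in (c). As $r\to0$ they exhaust $\{\Lambda>0\}$ in measure.

Let $Q$ be good. Lemma \ref{lemma local} provides w.h.p.\ a shaped function within $O(h_n)$ of $A+P_{a,b}$ which fits at least $nh_n|Q'|(\Lambda(x)-2\epsilon)$ quotes over $Q'$. For large $n$ it is within $\eta r^2$ of $G$ on $Q$. Glue these functions into $G$ in all the good cells. The changes take place in disjoint compact subsets of the interior of $D$, so the result belongs to $\A$. It is within $2\eta r^2$ of $G$. Summing over the cells, and taking first $\epsilon$ and then $r$ small, proves \eqref{lower}.

\textit{Step 3.} Let $\rho$ be as in \eqref{upper} and let $\|G'-G\|\le\rho/2$. Comparing \eqref{upper} at $G$ with \eqref{lower} at $G'$ gives $J_\theta(G')\le J_\theta(G)+\zeta$. Thus $J_\theta$ is upper semicontinuous. A non empty compact set $\mathscr B\subset\A$ is covered by finitely many of the balls in \eqref{upper}. So, w.h.p.,
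\begin{equation}\label{closed}
\sup_{\mathscr B}N_n\le nh_n\Big(\max_{\mathscr B}J_\theta+\zeta\Big).
\end{equation}
Part (i) follows from \eqref{closed} with $\mathscr B=\A$, from \eqref{lower} and from $J_\theta(F)>0$. For part (ii), let $\mathscr B$ consist of the functions at distance at least $\epsilon$ from $\M_\theta$. If it is non empty then $\max_{\mathscr B}J_\theta<\max_\A J_\theta$, and \eqref{closed} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th threshold}}]
Suppose first that $\delta_n/h_n\to\infty$. Let $\pi_n(G)$ be the probability that $G$ fits a given quote. By uniform continuity of $p$ on compact sets,
\[
\frac{\pi_n(G)}{2\delta_n}\to T(G)=\int_Dp(x,G(x))\,dx\qquad\text{uniformly on }\A .
\]
By Lemma \ref{lemma bracket}, $\A$ is covered by $e^{Cnh_n}$ brackets of volume at most $h_n$. A bracket containing $G$, widened by $\delta_n$, has probability at most $\pi_n(G)+Ch_n$. By \eqref{bern}, w.h.p.
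\[
N_n(G)\le n\pi_n(G)+Cn\sqrt{\delta_nh_n}\qquad\text{for all }G\in\A .
\]
The last term is $o(n\delta_n)$. Also $N_n(F)/(2n\delta_n)\to T(F)$ in probability. So, for each $\epsilon>0$, w.h.p.\ every calibration satisfies $T(G)\ge T(F)-\epsilon$. The functional $T$ is continuous on the compact set $\A$, and $F$ is its only maximizer. Hence the filter is consistent.

Suppose now that $\delta_n/h_n\to\theta<\infty$. The triples $(a,b,w)=(F_{kk},F_t,p(x,F))$ range over a compact set of positive values. Since $\Lambda_\theta\ge\psi(0)u$, there is $K\ge1$ such that $\Lambda_\theta(a+K,b,w)\ge\Lambda_\theta(a,b,w)+1$ on this set. By Lemma \ref{lemma local}(ii),
\[
\Lambda_\theta(a+\eta,b,w)\ge\Lambda_\theta(a,b,w)+\eta/K\qquad\text{for }0\le\eta\le1 .
\]
For small $\eta>0$ the function $F+\eta k^2/2$ belongs to $\A$. Assumption \ref{ass mode} and \eqref{thin} give
\[
J_\theta(F+\eta k^2/2)\ge\big(1-o(\eta)\big)\big(J_\theta(F)+\eta|D|/K\big)>J_\theta(F)
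\]
for small $\eta$. If $G_{kk}=F_{kk}$ and $G_t=F_t$ a.e., then $J_\theta(G)\le J_\theta(F)$ because $p(x,G)\le p(x,F)$. So no such $G$ belongs to $\M_\theta$. In particular $F$ is at a positive distance from $\M_\theta$, and Theorem \ref{th limit}(ii) gives the last assertion.

Finally, if $\delta_n/h_n$ does not tend to infinity, it has a finite limit along a subsequence. Consistency fails along that subsequence.
\end{proof}

\section*{Results from section \ref{sec app}}

\begin{proof}[\textbf{Proof of Corollary \ref{cor BS}}]
Suppose that $G\in\M_0$ equals $F$ on an open box. If $\varphi$ is smooth and compactly supported there, then $G+\eta\varphi\in\A$ for small $|\eta|$. The factor $p$ changes only to second order in $\eta$. Hence
\[
\int u\,\big(\varphi_{kk}/F_{kk}+2\varphi_t/F_t\big)\,dx=0,
\]
where $u$ is evaluated at $F$, with $w$ constant. For one maturity this makes $F_{kk}^{-2/3}$ affine on an interval. By analyticity it is then affine on $(0,\infty)$, which is false for a lognormal density.

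For a surface with volatility $v$ we have $F_t=v^2k^2F_{kk}/2$. The condition becomes
\[
v^2k^2Z_{kk}=4Z_t,\qquad\text{where } Z=k^{4/5}F_{kk}^{-2/5}.
\]
By analyticity it holds for all $k,t>0$. But
\[
\log Z=\frac{(\log k)^2}{5v^2t}+\frac75\log k+\text{a function of }t .
\]
So $Z_{kk}>0>Z_t$ for fixed $t$ and large $k$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th loss}}]
Write $L=F-\sigma$ and $U=F+\sigma$. Up to a constant factor,
\[
J_0(G)=\int_{\{L\le G\le U\}}G_{kk}^{1/3}\,dk .
\]
Let $G$ be a maximizer.

\textit{Step 1: $L\le G\le U$.} If $G<L$ somewhere, then $\max(G,L)\in\A$ has a larger value. So $G\ge L$.

Put $m=\min(G,U)$. Let $H$ be the convex function with $H(k_0)=m(k_0)$ whose derivative is the increasing rearrangement of $m'$. Then $H\le m\le U$ and $H(k_1)=m(k_1)$. The slopes of $H$ lie between $\min(G'(k_0),U'(k_0))$ and $0$. Since $G,U\in\A$, it follows that $H$ satisfies \eqref{bounds}.

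We claim that $H\ge L$. Fix a slope $s$ and put $g=G-sk$, $f=U-sk$ and $z=\min(g,f)$. Let $k_g$ and $k_f$ minimize $g$ and $f$ on $I$. By construction, $\min_I(H-sk)$ equals $z(k_0)$ minus the total downward variation of $z$. The function $z$ is non increasing to the left of both $k_g$ and $k_f$, and non decreasing to the right of both. Between them it is the minimum of a non decreasing and a non increasing function. If it is monotone there, then
\[
\min_I(H-sk)=\min_Iz\ge f(k_f)-2\sigma .
\]
Otherwise $z(k_g)=g(k_g)$, $z(k_f)=f(k_f)$, and between these points $z$ rises to a maximum at some $\bar k$ and then falls. Since $z(\bar k)\le f(\bar k)\le f(k_g)\le g(k_g)+2\sigma$, we again get
\[
\min_I(H-sk)=g(k_g)+f(k_f)-z(\bar k)\ge f(k_f)-2\sigma .
\]
The right hand side is $\min_I(L-sk)$. Taking $s=L'(k)$ gives $H(k)\ge L(k)$.

For a convex Lipschitz function $W$ and a Borel set $S\subset I$, consider the image under $W'$ of Lebesgue measure on $S$. If $\xi$ is the density of its absolutely continuous part, then
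\[
\int_SW_{kk}^{1/3}\,dk=\int\xi(s)^{2/3}\,ds .
\]
Indeed, the points where $W'$ has derivative zero are mapped into a null set. On the points where it has a positive derivative, $W'$ is injective and the area formula gives $\xi(W')=1/W_{kk}$.

The image of Lebesgue measure under $H'$ is the sum of the image of $\{G\le U\}$ under $G'$ and the image of $\{G>U\}$ under $U'$. The second measure is absolutely continuous. It is non zero if $G>U$ somewhere, and then $J_0(H)>J_0(G)$. Hence $G\le U$.

\textit{Step 2: $\mu=\partial_k^2G$ has no singular part in $(k_0,k_1)$.} Suppose it has one. By differentiation of measures there is an interior point $k$ such that, with $B_r=[k-r,k+r]$,
\[
\mu(B_r)/r\to\infty\qquad\text{and}\qquad\int_{B_r}G_{kk}=o\big(\mu(B_r)\big).
\]
The first property implies that $\mu(B_r)\le4\mu(B_{r/2})$ along a sequence $r\to0$. Along that sequence,
\[
\Delta=\frac{G(k-r)+G(k+r)}2-G(k)\ge\frac r4\,\mu(B_{r/2})\ge\frac r{16}\,\mu(B_r).
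\]
We have $G(k)<U(k)$, since otherwise $G\le U$ would give $\Delta=O(r^2)$. At $k'\in B_r$, replace $G$ by its chord over $B_r$ minus $(\Delta/2)\big(1-(k'-k)^2/r^2\big)$. The new function lies between $G$ and the chord. It is therefore convex on $I$, and for small $r$ it lies in the band. The contribution of $B_r$ to $J_0$ becomes $2r(\Delta/r^2)^{1/3}$. Before the change it was at most $2r\big(\int_{B_r}G_{kk}/(2r)\big)^{1/3}$, which is smaller for small $r$. This contradicts maximality.

\textit{Step 3: uniqueness.} On the convex set $\{G\in\A:L\le G\le U\}$, the functional $J_0$ is strictly concave in $G_{kk}$. By Step 2, any two maximizers can thus be written as $G\pm A$, with $G$ a maximizer and $A$ affine. Suppose that $A\ne0$.

If $A(k_1)\ne0$ and $A'\ne0$, then at $k_1$ the function $G$ satisfies strictly both the band constraints and those in \eqref{bounds}. Adding $\epsilon(k-\bar k)^+$, with $\bar k$ close to $k_1$ and $\epsilon$ small, gives a maximizer with a kink. This contradicts Step 2. In the remaining cases $A$ is constant or a multiple of $k-k_1$, so $A(k_0)\ne0$ and $A(0)\ne0$. All the constraints at $k_0$ are then strict, and adding $\epsilon(\bar k-k)^+$ with $\bar k$ close to $k_0$ gives the same contradiction.

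\textit{Step 4: the density of $G^*$.} We have $J_0(F+\epsilon k^2)>J_0(F)$ for small $\epsilon>0$. So $G^*_{kk}\ne F_{kk}$ on a set of positive measure. In particular $G^*$ is neither $L$ nor $U$, and $O$ is non empty by continuity.

Next, $G^*_{kk}>0$ a.e. Otherwise, passing to $(1-\lambda)G^*+\lambda F$ would gain an amount of order $\lambda^{1/3}$ and lose $O(\lambda)$. Let $I'\subset O$ be a compact interval. Let $\chi$ be bounded, vanish outside $I'\cap\{G^*_{kk}>\epsilon\}$ and be orthogonal to $1$ and $k$. The solution of $\varphi''=\chi$ vanishing outside $I'$ is a feasible perturbation in both directions. Hence $\int(G_{kk}^*)^{-2/3}\chi=0$. So $(G^*_{kk})^{-2/3}$ is affine a.e.\ on $I'\cap\{G^*_{kk}>\epsilon\}$. Letting $\epsilon\to0$ and enlarging $I'$ completes the proof of (i).

\textit{Step 5: the coupling.} Put $\tilde F=F+\eta\varphi$. For small $\eta$ the functions $\tilde F\pm\sigma$ are regular, and the graph of $G^*$ is at a positive distance from the symmetric difference $\Sigma$ of the two bands. Thus $G^*$ lies in the new band and is a local maximizer of $\int G_{kk}^{1/3}$ among the elements of $\A$ lying in it. By concavity it is a global maximizer among them. By part (i) applied to $\tilde F$, the set $\M_0$ equals $\{G^*\}$ in both models.

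The two densities equal the same constant on their respective bands. We can therefore couple the quotes so that the $i$-th quotes either coincide or both lie in $\Sigma$. For one maturity, convergence in $L^1$ within $\A$ is uniform. By Theorem \ref{th limit}(ii), w.h.p.\ the graph of every calibration of either sample avoids $\Sigma$. On this event every filtered sample of one model is an arbitrage free subset of the other sample. The maximal sizes are then equal, and the two collections of filtered samples coincide.
\end{proof}

\end{document}
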